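# 1 Worst-case examples for data-dependent bounds on sets with exact SC-bound

Claude

*Autonomous unpublished manuscript*

This paper determines how well the connectivity of the chosen classifier predicts its test error, on the sets for which [1] proves the SC-bound of [2] to be exact. The SC-bound refers to a threshold fixed before training, and its value depends on the unseen test objects. A natural improvement is to let the threshold grow with the connectivity observed in training. We construct two families of examples that limit this improvement, and prove that these sets include no worse examples. Some notation is needed for the statement.

Let $\mathbb X=\{x_1,\dots,x_L\}$, where $L=\ell+k$ and $\ell,k\ge1$. The training sample $X$ is a uniformly random $\ell$-element subset of $\mathbb X$, and $\bar X=\mathbb X\setminus X$ is the test sample. A classifier is identified with its set of errors $a\subseteq\mathbb X$. We write $a\prec b$ if $b$ is obtained from $a$ by adding one object. In a set of classifiers $A$, the *protective set* and the *connectivity* of $a$ are
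$$X_a=\{x\notin a\colon a\cup\{x\}\in A\},\qquad u(a)=|X_a|.$$
The *prohibitive set* $X'_a$ is the union of the sets $a\setminus b$ over all $b\in A$ with $b\subseteq a$. A classifier $a$ is a *source* if no $b\in A$ has $b\prec a$, and a *sink* if $u(a)=0$. The algorithm $\mu$ is PessERM: among the classifiers with the fewest training errors it chooses one with the most test errors.

We call $A$ *exact* if it satisfies the two conditions of [1, Theorem 1]:

- $A$ has a single source $a_0$ and a single sink;
- for every $a\in A$, the boolean cube $B(a)=\{a\cup c\colon c\subseteq X_a\}$ lies in $A$.

By [1, Theorems 5 and 6], these conditions imply the identity
$$[\mu X=a]=[X_a\subseteq X][X'_a\subseteq\bar X]\tag{1}$$
for all $a$ and $X$, and they are necessary for it when $\ell\ge2\max|X_a|$ and $k\ge2\max|X'_a|$.

We compare the two quantities
$$s=|\mu X\cap X|+u(\mu X),\qquad m=|\mu X\cap\bar X|.$$
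Thus $m$ counts test errors, and $s$ counts training errors together with protective objects. On an exact set, $s$ can be computed from the errors of the classifiers on $X$ alone (lemma 2).

For an integer $r\ge1$, let $\mathcal E_r$ be the class of exact sets with $|a_0|+u(a)\le r$ for all $a\in A$. Every exact set belongs to $\mathcal E_L$. For $0\le t\le L$, read the objects $x_1,x_2,\dots$ in order, and stop after $t$ objects or just after the $r$-th training object, whichever comes first. Let $s_t$ and $m_t$ be the numbers of training and test objects read.

**Theorem 1** *Let $\mu$ be PessERM and let $\varphi$ be a non-decreasing real function on the non-negative integers. Then for all $\ell,k,r\ge1$*
$$\max_{A\in\mathcal E_r}\mathsf P\big[m>\varphi(s)\big]=\max_{0\le t\le L}\mathsf P\big[m_t>\varphi(s_t)\big],\tag{2}$$
$$\max_{A\in\mathcal E_r}\mathsf P\big[m<\varphi(s)\big]=\mathsf P\big[m_t<\varphi(s_t)\text{ for some }0\le t\le L\big].\tag{3}$$
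*Both maxima are attained on explicit sets that contain an error-free classifier.*

In (2) the time $t$ is chosen outside the probability, and in (3) it is chosen inside. As a result the two directions behave differently. The smallest non-decreasing upper confidence bound for $m$ that is valid on all exact sets is the hypergeometric bound for *one fixed classifier* with $s$ training errors (theorem 6). So a protective object costs as much as one training error, and there is no further penalty for complexity. No such bound holds from below: for $\ell=k$ there are exact sets on which $s-m$ exceeds $\gamma\sqrt{s\ln\ln s}$ with probability tending to one, for any fixed $\gamma<2$, and the constant $2$ is sharp (theorem 7).

For constant $\varphi$, formula (2) is a form of the known tail bound for problems with at most $r$ support constraints, due to Gärtner and Welzl [4] and Campi and Garatti [5]. We claim no novelty in that case. Bounds that depend on the observed number of support objects were given by Campi and Garatti [6, 7] and by Hanneke and Kontorovich [8]. They cover wider classes of algorithms, under independent sampling. At fixed confidence, the explicit estimate in [7] has a deviation term of order $\sqrt{s\ln s}/\ell$ for the error rate. Garatti and Campi [9] have since obtained estimates with the law-of-large-numbers rate, and convex hulls are among their examples.

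As far as we know, the single-classifier bound has not been proved before, even for convex hulls. Theorem 8 shows that in our setting it is false for general algorithms that satisfy an identity of the form (1). It therefore cannot follow from that identity, or from stability of compression, alone. The additional ingredient is a counting inequality for exact sets, lemma 5.

The first lemma describes the structure of exact sets. It is essentially standard: an exact set with $a_0=\varnothing$ is an *antimatroid* [10], and we use this name below. A related argument appears in [1, Lemma 4].

**Lemma 2** *A set $A$ is exact if and only if it has a single source and is closed under unions. In that case:*

1. *if $a,c\in A$ and $c\not\subseteq a$, then $X_a\cap c\ne\varnothing$;*
2. *$\mu X$ is the union of all $a\in A$ with $a\cap X=a_0\cap X$;*
3. *$X_{\mu X}$ consists of those $x\in X\setminus a_0$ for which some $a\in A$ has $a\cap X=(a_0\cap X)\cup\{x\}$.*

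**Proof:** If $a_0$ is the only source, then by descending from any $a\in A$ we find a chain $a_0\prec a_1\prec\dots\prec a$ in $A$. In particular $a_0\subseteq a$.

Let $A$ be exact, and take two such chains $(a_i)$ and $(b_j)$, with $b_0=a_0$. We show by induction on $i+j$ that $a_i\cup b_j\in A$. This is clear if $i=0$ or $j=0$. Otherwise put $c=a_{i-1}\cup b_{j-1}$. By induction, $A$ contains $c$, $a_i\cup b_{j-1}=c\cup\{x\}$ and $a_{i-1}\cup b_j=c\cup\{y\}$. Hence $x,y\in c\cup X_c$, and $a_i\cup b_j\in B(c)\subseteq A$.

Conversely, let $A$ have a single source and be closed under unions. Then it contains every $B(a)$. To prove part 1, take a chain from $a_0$ to $c$ and its first member that is not contained in $a$. The union of this member with $a$ is $a\cup\{x\}$ for some $x\in c\setminus a$. Applying part 1 with $c=\bigcup_{a\in A}a$ shows that this $c$ is the only sink. So $A$ is exact.

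The classifiers with the fewest training errors are those with $a\cap X=a_0\cap X$. Their union is one of them and has more test errors than each of the others. This proves part 2.

If $x\in X_{\mu X}$, then $x\in X\setminus a_0$ by part 2, and $a=\mu X\cup\{x\}$ has the property in part 3. Conversely, let $a$ and $x$ have that property. Let $c\prec c\cup\{x\}$ be the step that adds $x$ in a chain from $a_0$ to $a$. Then $c\subseteq\mu X$ by part 2, so $\mu X\cup\{x\}\in A$ by closure under unions. Also $x\notin\mu X$, and hence $x\in X_{\mu X}$. ■

From here on, part 2 serves as the definition of $\mu X$ for subsets $X$ of any size.

The next lemma supplies the examples. Put $\mathbb X_t=\{x_1,\dots,x_t\}$ and $S_t=|X\cap\mathbb X_t|$. Let $R$ be a set of pairs of non-negative integers that contains every pair with sum $L$. For $X\subseteq\mathbb X$ define
$$\tau_R(X)=\min\{t\ge0\colon (S_t,\,t-S_t)\in R\}.$$

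**Lemma 3** *Suppose that $(i,j+1)\in R$ implies $(i+1,j)\in R$. Put $\theta(a)=\tau_R(\mathbb X\setminus a)$ and*
$$A_R=\{a\subseteq\mathbb X\colon a\subseteq\mathbb X_{\theta(a)}\}.$$
*Then $A_R$ is an antimatroid. For every $X\subseteq\mathbb X$, with $\tau=\tau_R(X)$, we have $\mu X=\mathbb X_\tau\setminus X$ and $X_{\mu X}=\mathbb X_\tau\cap X$. If $R$ contains all pairs with $i\ge r$, then $A_R\in\mathcal E_r$.*

**Proof:** The function $\theta$ has two properties.

- *Monotonicity:* $a\subseteq c$ implies $\theta(a)\le\theta(c)$. Indeed, enlarging $X$ does not decrease any $S_t$, so by the assumption on $R$ it does not increase $\tau_R(X)$.
- *Locality:* if $a$ and $c$ agree on $\mathbb X_{\theta(a)}$, then $\theta(c)=\theta(a)$.

By monotonicity, $A_R$ is closed under unions. It contains $\varnothing$. Let $x_t$ be the last object of a non-empty $a\in A_R$. If $\theta(a\setminus\{x_t\})<t$, then locality would give $\theta(a)<t$, which is false. So $a\setminus\{x_t\}\in A_R$, and $\varnothing$ is the only source.

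Put $a=\mathbb X_\tau\setminus X$. By locality $\theta(a)=\theta(\bar X)=\tau$, so $a\in A_R$. Any $c\in A_R$ disjoint from $X$ has $\theta(c)\le\theta(\bar X)=\tau$, so $c\subseteq a$. Hence $\mu X=a$.

Now let $x_t\notin a$. If $t\le\tau$, then $a\cup\{x_t\}\in A_R$ by monotonicity. If $t>\tau$, then $\theta(a\cup\{x_t\})=\tau$ by locality, so $a\cup\{x_t\}\notin A_R$. Thus $X_a=\mathbb X_\tau\cap X$.

Under the last assumption, $u(\mu X)=S_\tau\le r$ for every $X$. This covers all $a\in A_R$, because $a=\mu(\mathbb X\setminus a)$. ■

To compare an arbitrary antimatroid $A$ with these examples, we find $\mu X$ by asking questions of the form "is $x\in X$?". The state is a pair $(U,a)$, where $U$ holds the objects with answer "yes" and $a$ holds those with answer "no". Start from $(\varnothing,\varnothing)$. If $X_a\subseteq U$, stop. Otherwise ask about some $x\in X_a\setminus U$, chosen by any fixed rule from the previous answers.

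We call the resulting binary tree a *search tree* for $A$. It is the deletion–contraction tree known from the theory of greedoid polynomials [11]. Let $f_A(i,j)$ be the number of its non-leaf nodes with $|U|=i$ and $|a|=j$. We set $f_A(i,j)=0$ if $i<0$ or $j<0$.

**Lemma 4** *Let $A$ be an antimatroid.*

1. *At every node of a search tree, $a\in A$ and $U\subseteq X_a$. For each $X\subseteq\mathbb X$ the search stops in the state $(X_{\mu X},\mu X)$.*
2. *The numbers $f_A(i,j)$ do not depend on the choice of the tree.*
3. *If $A'\supseteq A$ is also an antimatroid, then $f_A(i,j)\le f_{A'}(i,j)$ for all $i,j$.*

**Proof:** An answer "yes" clearly preserves the conditions $a\in A$ and $U\subseteq X_a$. An answer "no" replaces $a$ by $a\cup\{x\}\in A$, and closure under unions gives $X_a\setminus\{x\}\subseteq X_{a\cup\{x\}}$. So both conditions always hold. At the end $X_a=U\subseteq X$ and $a\cap X=\varnothing$. Hence $a\subseteq\mu X$ and $X_a\cap\mu X=\varnothing$. Part 1 of lemma 2 now gives $a=\mu X$.

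A leaf with state $(X_a,a)$ is reached by the input $X=\mathbb X\setminus a$, so different leaves have different $a$. The same input shows that every $a\in A$ occurs at a leaf. Let $N(i,j)$ be the number of $a\in A$ with $u(a)=i$ and $|a|=j$. Counting the nodes with $|U|=i$ and $|a|=j$ through their parents, we get
$$f_A(i,j)+N(i,j)=[i=j=0]+f_A(i-1,j)+f_A(i,j-1).$$
This recursion determines $f_A$ and proves part 2.

For $a\in A$, the protective set of $a$ in $A'$ contains its protective set in $A$. Every question allowed for $A$ is therefore allowed for $A'$, and a search tree for $A$ can be continued from its leaves to a search tree for $A'$. Part 3 now follows from part 2. ■

**Lemma 5** *For every antimatroid $A$ and all $i,j\ge0$,*
$$(i+1)\,f_A(i+1,j)\le(j+1)\,f_A(i,j+1).\tag{4}$$
*Equivalently, for each $t$ the ratio $f_A(i,t-i)\big/\binom ti$ is non-increasing in $i\in\{0,\dots,t\}$.*

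**Proof:** We use induction on the number of objects in $\bigcup_{a\in A}a$. If $A=\{\varnothing\}$, then $f_A=0$. Otherwise choose $x$ with $\{x\}\in A$, and put
$$A^-=\{a\in A\colon x\notin a\},\qquad A^+=\{a\setminus\{x\}\colon a\in A\}.$$
Both sets are closed under unions. In both, every member is reached by a chain from $\varnothing$; for $A^+$, delete $x$ from a chain in $A$ and omit any repetition. So both are antimatroids, and $A^-\subseteq A^+$. Since $\{x\}\in A$, a set $c\not\ni x$ belongs to $A^+$ exactly when $c\cup\{x\}\in A$.

Take a search tree for $A$ that first asks about $x$. After "yes" it continues as a search tree for $A^-$, and after "no" as a search tree for $A^+$. Writing $f^\pm=f_{A^\pm}$, we have
$$f_A(i,j)=f^-(i-1,j)+f^+(i,j-1)\qquad\text{for }i+j\ge1.\tag{5}$$
The following three inequalities hold:
$$\begin{aligned}
i\,f^-(i,j)&\le(j+1)\,f^-(i-1,j+1),\\
f^-(i,j)&\le f^+(i,j),\\
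(i+1)\,f^+(i+1,j-1)&\le j\,f^+(i,j).
\end{aligned}$$
The first and third are the induction hypothesis, and they read $0\le0$ when $i=0$ and when $j=0$ respectively. The second is part 3 of lemma 4. By (5), the sum of the three inequalities is (4). ■

These lemmas give the main result.

**Proof of theorem 1:** We begin with the examples. For (2), apply lemma 3 to
$$R=\{(i,j)\colon i+j\ge t\ \text{ or }\ i\ge r\}.$$
Then $A_R\in\mathcal E_r$ and $(s,m)=(s_t,m_t)$, so the right-hand side of (2) is attained for a suitable $t$. This set consists of the classifiers $a\subseteq\mathbb X_t$ that have fewer than $r$ correct answers before their last error, together with $\varnothing$. It is a monotone chain when $r=1$, and the boolean cube on $\mathbb X_t$ when $r\ge t$.

For (3), apply lemma 3 to
$$R=\{(i,j)\colon j<\varphi(i)\ \text{ or }\ i\ge r\ \text{ or }\ i+j\ge L\}.$$
The assumption of the lemma holds because $\varphi$ is non-decreasing. On this set, $m<\varphi(s)$ holds exactly when $m_t<\varphi(s_t)$ for some $t$.

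It remains to show that no $A\in\mathcal E_r$ gives larger probabilities. We may assume that $a_0=\varnothing$. Indeed,
$$A^*=\{(a\setminus a_0)\cup c\colon a\in A,\ c\subseteq a_0\}$$
is an antimatroid in which $(a\setminus a_0)\cup c$ has protective set $X_a\cup(a_0\setminus c)$. So $A^*\in\mathcal E_r$. On $A^*$, PessERM chooses $(\mu X\setminus a_0)\cup(a_0\setminus X)$, which has the same values of $s$ and $m$.

Fix a search tree for $A$, and let $\tau$ be the number of questions it asks. After it stops, ask about the remaining objects in their natural order. Record all answers as a word $\xi_1\dots\xi_L$, with $1$ for "yes". The word determines $X$ and has $\ell$ ones, so it is uniformly distributed over the words with $\ell$ ones. For the rest of this proof we compute $S_t$, $s_t$ and $m_t$ in the order of the questions. Their joint distribution is unchanged.

At a non-leaf node $|U|<u(a)\le r$. Hence $S_t\ge r$ implies $\tau\le t$. Together with part 1 of lemma 4, this gives
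$$(s,m)=(s_\tau,m_\tau),$$
which proves (3).

To prove (2), we need three facts about $m_t$. If $S_t<r$, then $m_t=t-S_t>t-r$. If $S_t\ge r$, then $m_t\le t-r$. So $s_t=\min(r,t-m_t)$, and we obtain the following.

(a) The event $E_t=\{m_t>\varphi(s_t)\}$ has the form $\{m_t\ge z\}$ for some $z$, because $\varphi$ is non-decreasing.

(b) For $t<L$, the distribution of $m_{t+1}$ given $\xi_1,\dots,\xi_t$ depends only on $m_t$. If $m_t\le t-r$, the value does not change. Otherwise it increases by one with probability $(k-m_t)/(L-t)$, and stays the same with the remaining probability.

(c) The function $w_t(z)=\mathsf P[\tau>t\mid m_t=z]$ is non-decreasing on the possible values of $m_t$. For $z\le t-r$ it is zero. For $z>t-r$ the condition means $S_t=t-z$. All prefixes of length $t$ with this sum are equally likely, so $w_t(z)=f_A(t-z,z)\big/\binom tz$, and lemma 5 applies.

Let $\delta=\max_t\mathsf P(E_t)$. Let $z_t$ be the smallest possible value of $m_t$ with $\mathsf P[m_t>z_t]\le\delta$. Then $\mathsf P[m_t\ge z_t]\ge\delta$. Define $g_t(z)=1$ for $z>z_t$, $g_t(z)=0$ for $z<z_t$, and
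$$g_t(z_t)=\frac{\delta-\mathsf P[m_t>z_t]}{\mathsf P[m_t=z_t]}\in[0,1].$$
Then $\mathsf E\,g_t(m_t)=\delta$. By (a) and $\mathsf P(E_t)\le\delta$, we have $g_t(m_t)=1$ on $E_t$.

By (b), the expectation of $g_{t+1}(m_{t+1})$ given $\xi_1,\dots,\xi_t$ has the form $\tilde g_t(m_t)$, where $0\le\tilde g_t\le1$ and $\mathsf E\,\tilde g_t(m_t)=\delta$. By (c), every possible value $z$ of $m_t$ satisfies
$$\big(w_t(z)-w_t(z_t)\big)\big(\tilde g_t(z)-g_t(z)\big)\le0.$$
The event $\{\tau>t\}$ is determined by $\xi_1,\dots,\xi_t$. Therefore
$$\begin{aligned}
\mathsf E\,[\tau>t]\big(g_{t+1}(m_{t+1})-g_t(m_t)\big)
&=\mathsf E\,w_t(m_t)\big(\tilde g_t(m_t)-g_t(m_t)\big)\\
&\le w_t(z_t)\,(\delta-\delta)=0.
\end{aligned}$$
Summing over $t=0,\dots,L-1$ gives $\mathsf E\,g_\tau(m_\tau)\le\mathsf E\,g_0(m_0)=\delta$. Since $g_\tau(m_\tau)=1$ whenever $m>\varphi(s)$, this proves (2). ■

The comparison of $g_t$ with $\tilde g_t$ is the argument of the Neyman–Pearson lemma. A related effect, that monotone stopping fixes the sign of the bias of a sample mean, is studied in [12].

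We now draw the consequences, returning to the fixed order $x_1,\dots,x_L$. Let $H_L^{\ell,t}(i)=\mathsf P[S_t\le i]$ be the hypergeometric distribution function. For $\delta\in(0,1)$ and $0\le i\le\ell$ put
$$\varphi_\delta(i)=\max\big\{j\in\{0,\dots,k\}\colon H_L^{\ell,i+j}(i)>\delta\big\},$$
and put $\varphi_\delta(i)=k$ for $i>\ell$. This is the usual upper confidence bound on the test errors of a fixed classifier that makes $i$ training errors.

**Theorem 6** *Let $\mu$ be PessERM, let $\delta\in(0,1)$, and let $\varphi$ be non-decreasing. The inequality $\mathsf P[m>\varphi(s)]\le\delta$ holds for all exact sets if and only if $\varphi(i)\ge\varphi_\delta(i)$ for $0\le i\le\ell$. If it fails for some exact set, it fails for a boolean cube. In particular, every exact set satisfies*
$$\mathsf P\big[H_L^{\ell,\,s+m}(s)\le\delta\big]\le\delta.\tag{6}$$

**Proof:** Since $S_t\le S_{t+1}\le S_t+1$, the quantity $H_L^{\ell,i+j}(i)$ is non-increasing in $j$ and non-decreasing in $i$. It equals $1$ for $j=0$. So $\varphi_\delta$ is well defined and non-decreasing. For $i\le\ell$ and $j\le k$, the inequality $j>\varphi_\delta(i)$ is equivalent to $H_L^{\ell,i+j}(i)\le\delta$.

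Take $r=L$, so that $(s_t,m_t)=(S_t,t-S_t)$. The event $m_t>\varphi_\delta(s_t)$ is the event $H_L^{\ell,t}(S_t)\le\delta$, and its probability is at most $\delta$. Formula (2) gives (6) and the sufficiency.

Now suppose that $\varphi(i)<j=\varphi_\delta(i)$ for some $i\le\ell$. Take the boolean cube on $\mathbb X_t$ with $t=i+j$. Whenever $S_t\le i$, we have $m\ge j>\varphi(i)\ge\varphi(s)$. This event has probability $H_L^{\ell,t}(i)>\delta$. ■

The next theorem measures the difference between the two directions. Put $h(y)=\sqrt{y\ln\ln(y+3)}$ for $y\ge0$.

**Theorem 7** *Let $\mu$ be PessERM, let $\ell=k$ and $\delta\in(0,1)$, and put $\lambda=\ln(1/\delta)$.*

1. *Every exact set satisfies $\mathsf P\big[m>s+2\sqrt{\lambda s}+2\lambda\big]\le\delta$.*
2. *For all fixed $0<\gamma<2$ and $C\ge0$ there are exact sets, one for each $\ell$, such that $\mathsf P\big[m<s-\gamma h(s)-C\big]\to1$ as $\ell\to\infty$.*
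3. *For every $\gamma>2$ there is $C=C(\gamma,\delta)$ such that $\mathsf P\big[m<s-\gamma h(s)-C\big]\le\delta$ for all $\ell$ and all exact sets.*

**Proof:** We use theorem 1 with $r=L$, and write $W_t=s_t-m_t=2S_t-t$.

Suppose that $D=-W_t$ exceeds $2\sqrt{\lambda S_t}+2\lambda$. Then $t\ge1$ and $D(D-2\lambda)>4\lambda S_t$. Hence $D^2>2\lambda(D+2S_t)=2\lambda t$. Hoeffding's inequality for sampling without replacement [13] gives $\mathsf P[t/2-S_t\ge y]\le e^{-2y^2/t}$ for $y>0$. So our event has probability at most $e^{-\lambda}=\delta$, and (2) gives part 1.

For the other parts, let $\mathsf P^\circ$ be the law under which $S_t$ counts the ones among the first $t$ terms of an infinite sequence of independent fair bits. Khinchin's law of the iterated logarithm [14] states that $\limsup W_t/\sqrt{2t\ln\ln t}=1$ almost surely. Also $S_t/t\to1/2$ almost surely. Hence, $\mathsf P^\circ$-almost surely,
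$$\limsup_{t\to\infty}\frac{W_t}{h(S_t)}=\limsup_{t\to\infty}\frac{W_t}{h(t/2)}=2.\tag{7}$$

Let $\gamma<2$. By (7), the $\mathsf P^\circ$-probability that $W_t>\gamma h(S_t)+C$ for some $t\le T$ tends to one as $T\to\infty$. For fixed $T$, the law of $(S_1,\dots,S_T)$ under $\mathsf P$ tends to its law under $\mathsf P^\circ$ as $\ell\to\infty$. Therefore
$$\mathsf P\big[W_t>\gamma h(S_t)+C\text{ for some }t\le L\big]\to1.\tag{8}$$
The function $\varphi(i)=\max\{0,\,i-\gamma h(i)-C\}$ is non-decreasing, because $h(y)/y$ decreases for $y>0$. For this function, the right-hand side of (3) is the probability in (8). This proves part 2.

Let $\gamma>2$ and $C\ge0$. If $W_t>\gamma h(S_t)+C$, then $S_t\ge t/2$, so $W_t>\gamma h(t/2)+C$. Since $W_L=0$, reversing the word and complementing its bits shows that $(W_{L-t})_t$ has the same law as $(W_t)_t$. Also $h$ is increasing. By (3), with the same $\varphi$, the probability in part 3 is therefore at most
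$$2\,\mathsf P\big[W_t>\gamma h(t/2)+C\text{ for some }t\le\ell\big].$$
Under $\mathsf P$, any given first half of the word has probability at most
$$\binom{\ell}{\lfloor\ell/2\rfloor}\Big/\binom{2\ell}{\ell}\le\frac{2^\ell}{\sqrt\ell}\cdot\frac{2\sqrt\ell}{4^\ell}=2\cdot2^{-\ell}.$$
So the probability in part 3 is at most $4\,\mathsf P^\circ\big[\sup_t\big(W_t-\gamma h(t/2)\big)>C\big]$. By (7) the supremum is almost surely finite, and this bound is at most $\delta$ for large $C$. ■

Using the iterated logarithm to defeat a fixed-sample bound is a classical idea in sequential analysis; see Robbins [15]. Lemma 3 shows that PessERM on an exact set can carry it out in one direction, and lemma 5 rules out the other.

We close with two examples. The first shows that theorem 6 does not extend to the general method of protective and prohibitive sets [3], in which these sets need not be the ones used by the SC-bound.

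**Theorem 8** *Let $\ell=k$, and fix $0<\gamma<2$ and $C\ge0$. For each $\ell$ there is an algorithm $\mu'$ that makes no training errors, and there are sets $Y_a$, such that*
$$[\mu'X=a]=[Y_a\subseteq X][a\subseteq\bar X]$$
*for all $X\subseteq\mathbb X$ and all $a$ in the range of $\mu'$, while $s'=|Y_{\mu'X}|$ and $m'=|\mu'X|$ satisfy*
$$\mathsf P\big[m'>s'+\gamma h(s')+C\big]\to1\qquad\text{as }\ell\to\infty.$$

**Proof:** Let $R=\{(i,j)\colon j>i+\gamma h(i)+C\text{ or }i+j\ge L\}$. With $\tau=\tau_R(X)$, put $\mu'X=\mathbb X_\tau\setminus X$. This algorithm is a decision tree that asks about $x_1,x_2,\dots$ in order. Every leaf with output $a$ is reached by the input $\mathbb X\setminus a$, so only one leaf has this output. Let $Y_a$ be the set of objects with answer "yes" on the way to that leaf. The identity follows, and $(s',m')=(S_\tau,\tau-S_\tau)$.

The event $m'>s'+\gamma h(s')+C$ occurs exactly when $-W_t>\gamma h(S_t)+C$ for some $t\le L$. By symmetry of the fair walk and $S_t/t\to1/2$, relation (7) also holds for $-W_t$. The proof of (8) then shows that the probability tends to one. ■

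The algorithm $\mu'$ is a stable compression scheme, since removing training objects outside $Y_{\mu'X}$ does not change its output. By theorem 6 and part 1 of theorem 7, for $i\le\ell$ we have
$$\varphi_\delta(i)\le i+2\sqrt{\lambda i}+2\lambda\le i+h(i)+C$$
with $C$ depending only on $\delta$. So for every fixed $\delta$, a suitable $\mu'$ violates the bound $\varphi_\delta$ with probability tending to one.

The second example is the convex hull of a random sample. Efron's identity [16] relates the expected number of its vertices to the expected mass outside it. Theorem 6 gives a confidence bound for this mass that depends neither on the distribution nor on the dimension. Put
$$F(v,p)=\sum_{i=0}^{v}\binom\ell i p^i(1-p)^{\ell-i}.$$
The Clopper–Pearson bound $\beta_\delta(v)$ [17] is the root $p\in(0,1)$ of $F(v,p)=\delta$ for $v<\ell$, and $\beta_\delta(\ell)=1$.

**Theorem 9** *Let $\delta\in(0,1)$. Draw $\ell$ points independently from a Borel probability measure on $\mathbb R^n$. Let $v$ be the number of vertices of their convex hull, and let $\rho$ be the measure of its complement. Then*
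$$\mathsf P\big[\rho>\beta_\delta(v)\big]\le\delta.$$
*If $n\ge2$, then every non-decreasing function $\beta$ that has this property for all measures on $\mathbb R^n$ satisfies $\beta(i)\ge\beta_\delta(i-1)$ for $1\le i\le\ell$.*

**Proof:** First fix points $y_1,\dots,y_L$, not necessarily distinct, and take their indices as the objects. For $Y\subseteq\mathbb X$, let $V(Y)$ contain one index for each vertex of the convex hull of $\{y_i\colon i\in Y\}$, namely the smallest index in $Y$ at which that vertex occurs. Then
$$i\in V(Y)\ \text{ and }\ i\in Y'\subseteq Y\quad\text{imply}\quad i\in V(Y').\tag{9}$$
Let $A$ consist of the sets $\{i_1,\dots,i_p\}$, $p\ge0$, that can be ordered so that $i_j\in V(\mathbb X\setminus\{i_1,\dots,i_{j-1}\})$ for all $j$. By (9), concatenating two such sequences and omitting repetitions gives another one. So $A$ is closed under unions, and it is an antimatroid. Also by (9), $X_a=V(\mathbb X\setminus a)$.

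For $a=\mu X$ we have $V(\mathbb X\setminus a)\subseteq X\subseteq\mathbb X\setminus a$. Hence the points indexed by $X$ and by $\mathbb X\setminus a$ have the same convex hull. It follows that $s=v$, and that $m$ is at least the number $M_k$ of test points outside the hull of the training points. By (6),
$$\mathsf P\big[H_{\ell+k}^{\ell,\,v+M_k}(v)\le\delta\big]\le\delta.\tag{10}$$

Now draw $y_1,y_2,\dots$ independently. Averaging over the points and using exchangeability, we see that (10) remains true when the first $\ell$ points form the training sample and the next $k$ form the test sample. As $k\to\infty$, we have $M_k/k\to\rho$ almost surely, and hence $H_{\ell+k}^{\ell,\,v+M_k}(v)\to F(v,\rho)$. If $\rho>\beta_\delta(v)$, this limit is less than $\delta$, so the event in (10) occurs for all large $k$. Fatou's lemma gives the first assertion.

For the second, suppose that $\beta(i)<p<\beta_\delta(i-1)$ for some $i$ and some $p\in(0,1)$. Spread mass $p$ uniformly on a circle, and put the remaining mass at its centre. The hull of the sample meets the circle in finitely many points, so $\rho\ge p$. With probability $F(i-1,p)>\delta$, at most $i-1$ sample points lie on the circle. On that event $v\le i$, and therefore $\rho>\beta(i)\ge\beta(v)$. This contradicts the assumed property of $\beta$. ■
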